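# Asymptotically optimal frequency-weighted model reduction by unweighted interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted-$\mathcal H_2$ model reduction of MIMO systems with stable, full-rank input and output weights. An order-preserving transformation turns the weighted error into an unweighted error plus a quadratic penalty determined by the weights. Suppose that the penalty operator is compact. We prove that, for every irrational system in $\mathcal H_2$, a best unweighted approximant of the transformed system yields a model of the same order whose weighted error is $1+o(1)$ times the global optimum. Compactness is also necessary for the two optimal errors to be asymptotically equal for all such systems, and we determine the rational weights for which it holds. For all full-rank rational weights, the two sequences of optimal errors interlace. We also extend the interpolatory optimality conditions of Breiten, Beattie and Gugercin and, for bounded penalties, add a sufficient condition.

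*Keywords:* frequency weighting, interpolation, $\mathcal H_2$ model reduction, Hankel operators.

## 1. Introduction

A stable linear system with $m$ inputs and $p$ outputs,
$$\dot x=Ax+Bu,\qquad y=Cx,$$
has the transfer function $G(s)=C(sI-A)^{-1}B$. When its order $n$ is large, one replaces it by a reduced model
$$G_r(s)=C_r(sI-A_r)^{-1}B_r+D_r$$
of order $r\ll n$. We allow any $G\in\mathcal H_2$, so delay and distributed-parameter systems are included.

In controller reduction, and whenever some frequencies matter more than others, the error is measured by
$$\|G-G_r\|_w=\|V(G-G_r)W\|_{\mathcal H_2},$$
with weights $V,W\in\mathcal H_\infty$. Let $\mathcal R_r$ be the set of real, stable, strictly proper systems of order at most $r$. Let $\mathcal D$ be the space of constant matrices $D$ with $\|D\|_w<\infty$. The weighted and unweighted optimal errors are
$$e_r^w(G)=\inf_{G_r\in\mathcal R_r+\mathcal D}\|G-G_r\|_w,\qquad e_r(F)=\min_{F_r\in\mathcal R_r}\|F-F_r\|_{\mathcal H_2}.\tag{1}$$

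For $V=I$, Halevi [1] expressed the first-order conditions for the weighted problem as matrix equations. Breiten, Beattie and Gugercin [2], extending [3], recast them as interpolation conditions for rational $W$ and simple poles [2, Theorems 6 and 7]. Their algorithm NOWI meets these conditions up to an explicit residual [2, Theorem 9], and they argue heuristically that it approaches optimality as $r$ grows.

Later projection methods enforce a subset of the conditions [4], or treat the two-sided conditions of [5] and argue that their residual decreases with $r$ [6]. Critical points of the scalar weighted problem are studied in [7], and necessary conditions in reproducing kernel spaces in [8]. A small first-order residual, however, does not bound the error in terms of $e_r^w(G)$. We know of no earlier guarantee that an interpolatory model attains $e_r^w(G)$ up to a factor tending to one.

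Our tool is the stable projection $\mathfrak T$ of the system multiplied by antistable spectral factors of the weights. This device is due to Latham and Anderson [9], who used it for Hankel-norm approximation; see also [10, 11]. Anderson [12] derived error bounds in that setting, with a factor depending on the weight. In $\mathcal H_2$, the part of the error that $\mathfrak T$ discards is described by an operator $\mathfrak L$ depending only on the weights. We make three contributions.

1. We extend the conditions of [2] to two-sided irrational weights and multiple poles. For bounded $\mathfrak L$, we turn them into ordinary Hermite interpolation of a corrected system and give a sufficient condition for optimality (Theorem 5).
2. For compact $\mathfrak L$ and every irrational $G$, we show that the correction can asymptotically be dropped. Best unweighted approximants of $\mathfrak T[G]$ give models with
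$$\|G-G_r\|_w=(1+o(1))\,e_r^w(G).$$
This is the main result (Theorem 7). For general $\mathfrak L$, we find the exact worst-case value of $\limsup_r e_r^w(G)/e_r(\mathfrak T[G])$ (Theorem 8).
3. For rational weights, we give nonasymptotic bounds that also apply to systems of finite order and do not depend on $n$ (Theorem 9 and Corollary 10).

These results reduce the weighted problem to the unweighted one. They do not assert that an iteration such as IRKA [13] finds a global unweighted minimizer, and they make no claim about NOWI itself.

Section 2 introduces the transformation and the optimality conditions. Section 3 proves the asymptotic results. Section 4 treats rational weights and states the algorithm. Examples and conclusions follow in Sections 5 and 6.

## 2. Optimal approximations in a weighted-$\mathcal H_2$ norm

All systems and Hilbert spaces are real. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius $\mathcal L_2$ norm and inner product on the imaginary axis, with measure $d\omega/2\pi$. Let $P_+$ and $P_-$ be the orthogonal projections associated with $\mathcal L_2=\mathcal H_2\oplus\mathcal H_2^-$, and put $X^\sim(s)=X(-s)^T$. For $\Psi\in\mathcal H_\infty$, multiplication by $\Psi^\sim$ preserves $\mathcal H_2^-$.

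Rational functions are dense in $\mathcal H_2$. The set $\mathcal R_r$ is weakly closed, since membership means that the block Hankel matrix of Taylor coefficients at $s=1$ has rank at most $r$. Hence the minimum in (1) is attained [14].

We assume throughout that $V$ has full column rank and $W$ has full row rank at some point of the open right half-plane. Then $\|\cdot\|_w$ is a norm. The determinants of $V^\sim V$ and $WW^\sim$ dominate the squared moduli of nonzero $\mathcal H_\infty$ minors, so they are log-integrable. By the Wiener–Masani theorem [15], there are real square outer functions $M,U\in\mathcal H_\infty$ with
$$V^\sim V=MM^\sim,\qquad WW^\sim=U^\sim U.$$
They are invertible at every point of the open right half-plane, and $M\mathcal H_2U$ is dense in $\mathcal H_2$. If $V,W$ are rational of orders $n_v,n_w$, then $M,U$ are rational of orders at most $n_v,n_w$ [16].

For $E\in\mathcal H_2+\mathcal D$ we have $\|E\|_w=\|M^\sim EU^\sim\|$. Define
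$$\mathfrak T[E]=P_+(M^\sim EU^\sim).$$

**Lemma 1.**

(a) Let $A$ be stable, and let $\Psi$ be analytic in the open left half-plane and either bounded or in $\mathcal H_2^-$. Then
$$P_+\big((sI-A)^{-1}\Psi\big)=(sI-A)^{-1}\,\frac1{2\pi i}\oint(zI-A)^{-1}\Psi(z)\,dz,$$
where the contour surrounds the spectrum of $A$ within that half-plane. The transposed statement also holds.

(b) Let $\Psi_1,\Psi_2$ be rational and bounded on the axis, with stable parts of orders $\nu_1,\nu_2$. Then $\{P_+(\Psi_1Z\Psi_2):Z\in\mathcal H_2^-\}$ is a finite-dimensional space contained in $\mathcal R_{\nu_1+\nu_2}$.

*Proof.* (a) By the resolvent identity, $(sI-A)^{-1}\Psi(s)$ minus the right-hand side has no poles in the left half-plane. The difference therefore lies in $\mathcal H_2^-$.

(b) Write the stable part of $\Psi_j$ as $C_jR_jB_j$, with $R_j=(sI-A_j)^{-1}$. By (a), $Z\Psi_2=Y_1R_2B_2+Z'$ with $Y_1$ constant and $Z'\in\mathcal H_2^-$. Applying (a) again gives constants $Y_2,Y_3$ with
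$$P_+(\Psi_1Z\Psi_2)=C_1R_1B_1Y_1R_2B_2+C_1R_1Y_2+Y_3R_2B_2 .$$
This is linear in $(Y_1,Y_2,Y_3)$ and has a block triangular realization with diagonal blocks $A_1,A_2$. $\square$

**Lemma 2.** The kernel of $\mathfrak T$ is $\mathcal D$. For stable $A$,
$$\mathfrak T[C(sI-A)^{-1}B]=\tilde C(sI-A)^{-1}\tilde B,$$
where $(A,B,C)\mapsto(A,\tilde B,\tilde C)$ is a diffeomorphism of the set of stable realizations of a given dimension. In particular, $\mathfrak T$ maps $\mathcal R_r$ bijectively onto itself, and it preserves order, poles and irrationality on $\mathcal H_2$.

*Proof.* For $D\in\mathcal D$ we have $UD^TM\in\mathcal H_\infty\cap\mathcal L_2\subset\mathcal H_2$, so $\mathfrak T[D]=0$. On $\mathcal H_2$, the adjoint of $\mathfrak T$ is $X\mapsto MXU$. It has dense range, so $\mathfrak T$ is injective there.

Lemma 1(a), applied on each side, gives the realization with
$$\tilde B=\frac1{2\pi i}\oint(zI-A)^{-1}BU^\sim(z)\,dz,\qquad \tilde C=\frac1{2\pi i}\oint M^\sim(z)C(zI-A)^{-1}dz.$$
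The map $B\mapsto\tilde B$ is linear and depends smoothly on $A$. If $\tilde B=0$, then $(sI-A)^{-1}BU^\sim$ is analytic in the left half-plane. Since $U^\sim$ is invertible there, $(sI-A)^{-1}B$ is analytic there too, so $B=0$. Thus $B\mapsto\tilde B$ is bijective, and likewise $C\mapsto\tilde C$. The last assertions follow from this and injectivity. $\square$

Let $D_E$ be the projection of $E$ onto $\mathcal D$, orthogonal in the weighted inner product. By Lemma 2,
$$\mathfrak L\big[\mathfrak T[E]\big]=P_-\big(M^\sim(E-D_E)U^\sim\big)$$
defines a linear operator on the dense subspace $\operatorname{Ran}\mathfrak T$ of $\mathcal H_2$. For $E,E'\in\mathcal H_2+\mathcal D$,
$$\langle E,E'\rangle_w=\langle\mathfrak TE,\mathfrak TE'\rangle+\langle\mathfrak L\mathfrak TE,\mathfrak L\mathfrak TE'\rangle+\langle D_E,D_{E'}\rangle_w.\tag{2}$$

Put $\kappa=\|\mathfrak L\|\in[0,\infty]$. If $\kappa<\infty$, extend $\mathfrak L$ to $\mathcal H_2$, and let $\kappa_e$ be its essential norm, that is, its distance from the compact operators. Otherwise put $\kappa_e=\infty$.

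**Proposition 3.**

(a) If $V^\sim V$ and $WW^\sim$ are continuous and positive definite on $i\mathbb R\cup\{\infty\}$, then $\mathfrak L$ is compact.

(b) Let $V,W$ be rational. If, for some $c>0$,
$$\sigma_{\min}(V(i\omega))\,\sigma_{\min}(W(i\omega))\ge \frac{c}{1+|\omega|}\qquad(\omega\in\mathbb R),\tag{3}$$
then $\mathfrak L$ is bounded and of finite rank. If (3) fails, then $\mathfrak L$ is unbounded.

*Proof.* Write $M^{-\sim}=(M^\sim)^{-1}$, and similarly for $U$. By Lemma 1(b), applied to $E^\sim$, the map $E\mapsto P_-(\Psi_1E\Psi_2)$ on $\mathcal H_2$ has finite rank and rational values whenever $\Psi_1,\Psi_2$ are rational and bounded on the axis.

(a) Here $\mathcal D=\{0\}$ and $M^{-1},U^{-1}\in\mathcal H_\infty$. So $\mathfrak T$ has the bounded inverse $X\mapsto P_+(M^{-\sim}XU^{-\sim})$. Moreover,
$$P_-(M^\sim EU^\sim)=P_-\big(M^{-1}\,P_-(V^\sim VEWW^\sim)\,U^{-1}\big).$$
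Approximating $V^\sim V$ and $WW^\sim$ uniformly by rational functions shows that this operator is compact. This is the argument of Hartman's theorem [17].

(b) On the axis, the left side of (3) equals $(\|M^{-1}\|_2\|U^{-1}\|_2)^{-1}$. If (3) holds, then
$$\Lambda Y=P_-\Big(\frac{M^{-\sim}YU^{-\sim}}{s+1}\Big)$$
is bounded on $\mathcal L_2$. For $E\in\mathcal H_2$, put $X=\mathfrak TE$ and $Z=P_-(M^\sim EU^\sim)$. Then $Z$ lies in a fixed finite-dimensional space $\mathcal Z\subset\mathcal H_2^-$ of rational functions, and
$$\Lambda(X+Z)=P_-\big(E/(s+1)\big)=0.$$

Suppose $Z_0\in\mathcal Z$ and $\Lambda Z_0=0$. The rational function $D=M^{-\sim}Z_0U^{-\sim}$ has no poles in the closed left half-plane, and $D/(s+1)\in\mathcal H_2$. So $D$ is constant, and $Z_0\in M^\sim\mathcal DU^\sim$. Since $\mathcal Z$ is finite-dimensional, there is a constant $c_1$, depending only on the weights, such that
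$$\|\mathfrak LX\|=\min_{D\in\mathcal D}\|Z-M^\sim DU^\sim\|\le c_1\|\Lambda Z\|=c_1\|\Lambda X\|.\tag{4}$$
Thus $\mathfrak L$ is bounded, and $\|\mathfrak LX\|\le c_1\|\Lambda X\|$ on all of $\mathcal H_2$. The restriction of $\Lambda$ to $\mathcal H_2$ has finite rank, hence so does $\mathfrak L$.

If (3) fails, then $Q=M^{-\sim}YU^{-\sim}/(s-1)$ is unbounded on the axis for some constant matrix $Y$. Let $Q_0$ be the sum of the polynomial part of $Q$ and its principal parts at its imaginary poles $i\omega_k$. Then $Q_0$ is nonconstant and $Q-Q_0\in\mathcal H_2^-$. It follows that $M^\sim Q_0U^\sim\in\mathcal H_2^-$. For fixed large $N$, the functions
$$E_j=\Big[\frac1{1+s/j}\prod_k\frac{s-i\omega_k}{s-i\omega_k+1/j}\Big]^NQ_0$$
lie in $\mathcal H_2$, and $\|E_j-Q_0\|_w\to0$ by dominated convergence. Hence $\mathfrak TE_j\to0$, while the weighted distance from $E_j$ to $\mathcal D$ has a positive limit. By (2), $\kappa=\infty$. $\square$

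Fix $G\in\mathcal H_2$ and put $F=\mathfrak T[G]$. For $F_r\in\mathcal R_r$, let $H\in\mathcal R_r$ satisfy $\mathfrak T[H]=F_r$. We call $G_r=H+D_{G-H}$ the *lift* of $F_r$. It has the same order and poles as $F_r$. The *defect* of $F_r$ is
$$\delta(F_r)=\frac{\|\mathfrak L[F-F_r]\|}{\|F-F_r\|},$$
with $\delta(F)=0$. By (2),
$$\|G-G_r\|_w^2=\big(1+\delta(F_r)^2\big)\|F-F_r\|^2,\tag{5}$$
$$e_r^w(G)^2=\inf_{Y\in\mathcal R_r}J(Y),\qquad J(Y)=\|F-Y\|^2+\|\mathfrak L[F-Y]\|^2.\tag{6}$$

### 2.1. Interpolatory weighted-$\mathcal H_2$ optimality conditions

Let $H=C_rRB_r$, with $R=(sI-A_r)^{-1}$, be a minimal stable realization with controllability and observability Gramians $P,Q$. Variation of the realization produces the tangent space
$$\mathcal T(H)=\{\dot CRB_r+C_rR\dot B+C_rR\dot ARB_r\},$$
where $\dot A,\dot B,\dot C$ are arbitrary real matrices. Put
$$\Theta_L=I-C_rRQ^{-1}C_r^T,\qquad\Theta_R=I-B_r^TP^{-1}RB_r,\qquad\mathcal N(H)=\Theta_L\mathcal H_2\Theta_R.$$
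The next lemma is a form of known results [18, 19]. We include its short proof.

**Lemma 4.** The functions $\Theta_L,\Theta_R$ are inner, $\Theta_L^\sim H$ and $H\Theta_R^\sim$ lie in $\mathcal H_2^-$, and $\mathcal H_2=\mathcal T(H)\oplus\mathcal N(H)$ orthogonally.

*Proof.* The Lyapunov equations give
$$\Theta_L^\sim C_rR=C_rQ^{-1}(sI+A_r^T)^{-1}Q,\qquad RB_r\Theta_R^\sim=P(sI+A_r^T)^{-1}P^{-1}B_r.$$
These identities imply the first two assertions. They also give $\Theta_L^\sim\mathcal T(H)\Theta_R^\sim\subset\mathcal H_2^-$, so $\mathcal T(H)\perp\mathcal N(H)$.

Now let $X\in\mathcal H_2$ be orthogonal to $\mathcal N(H)$. Write $X=X_1+\Theta_LX_2$ with $X_2=P_+(\Theta_L^\sim X)$. Then $X_1\in\mathcal H_2\cap\Theta_L\mathcal H_2^-$, so $X_1=C_rRY_1$ by Lemma 1(a). Since $X_2\perp\mathcal H_2\Theta_R$, we likewise have $X_2=Y_2RB_r$. Substituting the formula for $\Theta_L$ shows that $X\in\mathcal T(H)$. $\square$

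We call $H$ a *Hermite interpolant* of a function $F\in\mathcal H_2$ if $F-H\in\mathcal N(H)$. By Lemma 4, these are exactly the stationary points of the unweighted problem. If $H=\sum_k\mathbf c_k\mathbf b_k^T/(s-\lambda_k)$ has distinct poles, then $X\in\mathcal N(H)$ is equivalent to the familiar conditions [13]
$$X(-\lambda_k)\mathbf b_k=0,\qquad\mathbf c_k^TX(-\lambda_k)=0,\qquad\mathbf c_k^TX'(-\lambda_k)\mathbf b_k=0.\tag{7}$$

**Theorem 5.** Let $G_r=H+D_r\in\mathcal R_r+\mathcal D$, $E=G-G_r$ and $F_r=\mathfrak T[G_r]$.

(a) If $G_r$ is a local minimizer of the weighted error, then
$$P_+(V^\sim VEWW^\sim)\in\mathcal N(H)\qquad\text{and}\qquad\langle E,D\rangle_w=0\quad(D\in\mathcal D).\tag{8}$$

Now assume $\kappa<\infty$, and put $\Delta=\mathfrak L^*\mathfrak L[F-F_r]$.

(b) The conditions (8) hold if and only if $G_r$ is the lift of $F_r$ and $F_r$ is a Hermite interpolant of $F+\Delta$.

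(c) Suppose that $G_r$ is the lift of $F_r$, and that $F_r$ is a local (global) minimizer of $Y\mapsto\|F+\Delta-Y\|$ on $\mathcal R_r$. Then $G_r$ is a local (global) minimizer of the weighted error.

*Proof.* (a) Varying the realization and the feedthrough shows that $E$ is orthogonal to $\mathcal T(H)+\mathcal D$ in the weighted inner product. For $S\in\mathcal H_2$ we have $\langle E,S\rangle_w=\langle P_+(V^\sim VEWW^\sim),S\rangle$. By Lemma 4, this orthogonality is equivalent to (8).

(b) The second condition in (8) says that $G_r$ is the lift of $F_r$. In that case (2) gives $\langle E,S\rangle_w=\langle F+\Delta-F_r,\mathfrak TS\rangle$. By Lemma 2 and the chain rule, $\mathfrak T$ maps $\mathcal T(H)$ onto $\mathcal T(F_r)$. Apply Lemma 4.

(c) Expanding the squares gives, for $Y\in\mathcal R_r$,
$$J(Y)-J(F_r)=\|F+\Delta-Y\|^2-\|F+\Delta-F_r\|^2+\|\mathfrak L[Y-F_r]\|^2.$$
The global assertion follows from (6). The local one follows in the same way, because $\|\mathfrak TS\|\le\|S\|_w$. $\square$

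For $V=I$ and rational $W$ with simple poles, $P_+(EWW^\sim)$ is the function $\mathfrak F[E]$ of [2]. By (7), part (a) therefore contains Theorems 6 and 7 of [2]. Its proof does not use the rank assumption on the weights.

## 3. Asymptotic equivalence with an unweighted problem

The correction $\Delta$ depends on the unknown model. To remove it, we show that the normalized errors of Hermite interpolants become orthogonal to every fixed function. No smoothness of the system and no information about the reduced poles are needed.

**Lemma 6.** Let $F\in\mathcal H_2$, and let $F_j\ne F$ be Hermite interpolants of $F$ with $\|F-F_j\|\to0$. Then
$$X_j=\frac{F-F_j}{\|F-F_j\|}\longrightarrow0\qquad\text{weakly in }\mathcal H_2.$$

*Proof.* Let $\Theta_{L,j},\Theta_{R,j}$ be the inner functions of $F_j$. Then $X_j=\Theta_{L,j}Y_j$ with $Y_j\in\mathcal H_2\Theta_{R,j}$ and $\|Y_j\|=1$. Let $\mathcal K$ be the closure of the linear space
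$$\{P_+(\Psi^\sim F):\Psi\in\mathcal H_\infty^{p\times p}\}.$$
Since $\Theta_{L,j}^\sim F_j\in\mathcal H_2^-$,
$$Y_j=\frac{P_+(\Theta_{L,j}^\sim F)}{\|F-F_j\|}\in\mathcal K.$$

Fix $\Psi\in\mathcal H_\infty^{p\times p}$. We have $Y_j\Theta_{R,j}^\sim\in\mathcal H_2$ and $\Psi^\sim F_j\Theta_{R,j}^\sim\in\mathcal H_2^-$. Therefore $\langle Y_j,\Psi^\sim F_j\rangle=0$, and
$$|\langle Y_j,P_+(\Psi^\sim F)\rangle|=|\langle Y_j,\Psi^\sim(F-F_j)\rangle|\le\|\Psi\|_{\mathcal H_\infty}\|F-F_j\|\to0.$$
So the unit vectors $Y_j\in\mathcal K$ tend to zero when tested against a dense subset of $\mathcal K$. They therefore tend weakly to zero in $\mathcal H_2$, and hence pointwise in the open right half-plane.

Since $\|\Theta_{L,j}(s)\|_2\le1$ there, $X_j\to0$ pointwise as well. A bounded sequence in $\mathcal H_2$ that tends to zero pointwise tends to zero weakly. $\square$

**Theorem 7 (main theorem).** Let $G\in\mathcal H_2$ and $F=\mathfrak T[G]$. For each $r$, let $F_r$ be a best unweighted approximant of $F$ in $\mathcal R_r$, with lift $G_r$ and defect $\delta_r$.

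(a) For every $r$,
$$e_r(F)\le e_r^w(G)\le\|G-G_r\|_w=\sqrt{1+\delta_r^2}\;e_r(F).$$

(b) If $G$ is irrational, then $\limsup_r\delta_r\le\kappa_e$. In particular, if $\mathfrak L$ is compact, then
$$\lim_{r\to\infty}\frac{\|G-G_r\|_w}{e_r^w(G)}=\lim_{r\to\infty}\frac{e_r^w(G)}{e_r(F)}=1.$$

(c) If $\kappa<\infty$, then global weighted minimizers exist. The correction $\Delta$ of each of them satisfies $\|\Delta\|\le\kappa\delta_re_r(F)$. This is $o(e_r(F))$ when $G$ is irrational and $\mathfrak L$ is compact.

(d) Let $\hat F_j$ be any Hermite interpolants of $F$, with lifts $\hat G_j=\hat H_j+\hat D_j$. Then
$$|\langle G-\hat G_j,S\rangle_w|\le\delta(\hat F_j)\,\|G-\hat G_j\|_w\|S\|_w\qquad\big(S\in\mathcal T(\hat H_j)+\mathcal D\big).$$
If $G$ is irrational, $\mathfrak L$ is compact and $\|F-\hat F_j\|\to0$, then $\delta(\hat F_j)\to0$.

*Proof.* (a) This follows from (5) and (6).

(b) We may assume $\kappa<\infty$. By Lemma 2, $F$ is irrational, so $e_r(F)>0$; by density, $e_r(F)\to0$. Each $F_r$ is a Hermite interpolant, so Lemma 6 applies to the normalized errors $X_r$. For every compact operator $K$ we have $\|KX_r\|\to0$. Hence
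$$\limsup_r\delta_r=\limsup_r\|\mathfrak LX_r\|\le\|\mathfrak L-K\|.$$
Take the infimum over $K$ and use (a).

(c) The functional $J$ is coercive and weakly lower semicontinuous, and $\mathcal R_r$ is weakly closed. So $J$ has a minimizer $Y\in\mathcal R_r$, and the weighted minimizers are the lifts of such $Y$. Since $\|F-Y\|\ge e_r(F)$ and $J(Y)\le(1+\delta_r^2)e_r(F)^2$, we get $\|\mathfrak L[F-Y]\|\le\delta_re_r(F)$. Now apply $\mathfrak L^*$.

(d) We have $\mathfrak TS\in\mathcal T(\hat F_j)$, which is orthogonal to $F-\hat F_j$. So (2) gives
$$\langle G-\hat G_j,S\rangle_w=\langle\mathfrak L[F-\hat F_j],\mathfrak L\mathfrak TS\rangle.$$
The inequality follows from Cauchy–Schwarz and (2). The limit follows from Lemma 6 as in (b). $\square$

Part (d) does not require global optimality. It covers, for example, stable fixed points of IRKA, and it bounds the residual of the weighted optimality conditions relative to the error itself.

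### 3.1. Sharpness of the equivalence

**Theorem 8.** There is a residual set of $G\in\mathcal H_2$, all irrational, for which
$$\limsup_{r\to\infty}\frac{e_r^w(G)}{e_r(\mathfrak T[G])}=\sqrt{1+\kappa_e^2}.$$
Consequently, the ratio tends to one for every irrational $G$ if and only if $\mathfrak L$ is compact.

*Proof.* Theorem 7 gives the upper bound. For the lower bound, fix $0<\gamma<\sqrt{1+\kappa_e^2}$. On $\mathcal H_2$, define the norm
$$|E|=\|E-D_E\|_w=\big(\|\mathfrak TE\|^2+\|\mathfrak L\mathfrak TE\|^2\big)^{1/2}.$$
It is continuous with respect to $\|\cdot\|$, and $e_r^w(G)$ is the $|\cdot|$-distance from $G$ to $\mathcal R_r$.

*Step 1. For every finite-dimensional subspace $\mathcal Y\subset\mathcal H_2$, there is a rational $f\in\mathcal H_2$ with*
$$\min_{y\in\mathcal Y}|f-y|>\gamma\|\mathfrak Tf\|.\tag{9}$$

Suppose first that $\kappa<\infty$. The orthogonal complement of $(I+\mathfrak L^*\mathfrak L)\mathfrak T\mathcal Y$ has finite codimension, so the restriction of $\mathfrak L$ to it has norm at least $\kappa_e$. It therefore contains an $X$ with $\|X\|^2+\|\mathfrak LX\|^2>\gamma^2\|X\|^2$. By orthogonality, the left side is the squared distance from $X$ to $\mathfrak T\mathcal Y$ in the norm $(\|\cdot\|^2+\|\mathfrak L\,\cdot\|^2)^{1/2}$. The strict inequality for this distance persists for a nearby rational $X'$. Take $f=\mathfrak T^{-1}X'$.

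If $\kappa=\infty$, choose rational $f_j$ with $|f_j|=1$ and $\mathfrak Tf_j\to0$. Suppose $|f_j-y_j|\to0$ along a subsequence, with $y_j\in\mathcal Y$. Then $\mathfrak Ty_j\to0$. Since $\mathfrak T$ is injective and $\mathcal Y$ is finite-dimensional, $y_j\to0$, contradicting $|f_j|=1$. So $f=f_j$ satisfies (9) for large $j$.

*Step 2. For every $S\in\mathcal H_2$ of finite order $r\ge1$, there is an $f$ such that*
$$e_r^w(S+\varepsilon f)>\gamma\,e_r(\mathfrak T[S+\varepsilon f])\quad\text{for all small }\varepsilon>0.$$

Let $q$ be the characteristic polynomial of a minimal realization of $S$. Choose $f$ by Step 1 for the space $\mathcal Y=\{\Pi/q^2:\deg\Pi<2r\}$, where $\Pi$ is a matrix polynomial. The right side above is at most $\gamma\varepsilon\|\mathfrak Tf\|$. If the claim fails, there are $\varepsilon_j\to0$ and $H_j\in\mathcal R_r$ such that $y_j=(H_j-S)/\varepsilon_j$ satisfies
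$$|f-y_j|\le\gamma\|\mathfrak Tf\|+o(1).\tag{10}$$
In particular, $\mathfrak Ty_j$ is bounded, so $\mathfrak TH_j\to\mathfrak TS$.

The Taylor coefficients at $s=1$ therefore converge. For a realization $(A,B,C)$, they equal $C(I-A)^{-k-1}B$ up to sign. Choose a nonsingular $r\times r$ submatrix $\mathsf H$ of the block Hankel matrix of these quantities for $\mathfrak TS$, and let $\mathsf H'$ be the corresponding submatrix of the shifted Hankel matrix. Then $\mathsf H^{-1}\mathsf H'$ is similar to $(I-A)^{-1}$ for a minimal realization. The same submatrices serve for $\mathfrak TH_j$ when $j$ is large. By Lemma 2, $H_j$ then has order $r$, and its characteristic polynomial $q_j$ tends to $q$.

Write $y_j=\Pi_j/(qq_j)$ with $\deg\Pi_j<2r$. The coefficients of $\Pi_j$ are bounded. Otherwise, after normalization, a subsequence would converge in $\mathcal H_2$ to a nonzero element of $\mathcal Y\cap\ker\mathfrak T$. So a subsequence of $y_j$ converges to some $y\in\mathcal Y$, and (10) contradicts (9).

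*Step 3.* The set of $G$ such that $e_r^w(G)>\gamma e_r(\mathfrak T[G])$ for some $r\ge N$ is open, because both errors are Lipschitz in $G$. It is dense by Step 2, because rational functions of order at least $N$ are dense. Intersect these sets over all $N$ and over a sequence of $\gamma$ increasing to $\sqrt{1+\kappa_e^2}$. By Baire's theorem the intersection is residual and nonempty. It contains no rational function, since both errors of a rational function eventually vanish. $\square$

## 4. Frequency-weighted rational interpolation

In this section $V,W$ are rational and $\nu=n_v+n_w$. As before, $F=\mathfrak T[G]$, and $G_r$, $\delta_r$ are as in Theorem 7. The system $G$ may have finite order.

**Theorem 9.**

(a) For all full-rank rational weights, all $G\in\mathcal H_2$ and all $r$,
$$e_{r+\nu}^w(G)\le e_r(F)\le e_r^w(G).$$

(b) If (3) holds, then
$$0\le\|G-G_r\|_w^2-e_r^w(G)^2\le\kappa^2\big(e_r(F)^2-e_{r+\nu}(F)^2\big).$$
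Hence, for every $k$,
$$\sum_{r\ge k}\big(\|G-G_r\|_w^2-e_r^w(G)^2\big)\le\nu\kappa^2e_k^w(G)^2.$$

*Proof.* (a) The second inequality is in Theorem 7(a). For the first, choose $H\in\mathcal R_r$ with $\|\mathfrak TE\|=e_r(F)$, where $E=G-H$, and let $\eta>0$. Since $M^\sim\mathcal H_2^-U^\sim$ is dense in $\mathcal H_2^-$, there is a $Y\in\mathcal H_2^-$ with $\|E-Y\|_w<e_r(F)+\eta$.

For $\varepsilon>0$, factor
$$V_\varepsilon^\sim V_\varepsilon=V^\sim V+\varepsilon I,\qquad W_\varepsilon W_\varepsilon^\sim=WW^\sim+\varepsilon I,$$
with $V_\varepsilon^{\pm1},W_\varepsilon^{\pm1}\in\mathcal H_\infty$ of orders at most $n_v,n_w$ [16]. For small $\varepsilon$, we still have $\|V_\varepsilon(E-Y)W_\varepsilon\|<e_r(F)+\eta$. Put
$$K=V_\varepsilon^{-1}P_+(V_\varepsilon YW_\varepsilon)W_\varepsilon^{-1}\in\mathcal H_2.$$
Since $P_+Y=0$,
$$K=-P_+\big(V_\varepsilon^{-1}P_-(V_\varepsilon YW_\varepsilon)W_\varepsilon^{-1}\big),$$
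so $K\in\mathcal R_\nu$ by Lemma 1(b). Finally,
$$\|E-K\|_w\le\|V_\varepsilon(E-K)W_\varepsilon\|=\|P_+(V_\varepsilon(E-Y)W_\varepsilon)\|<e_r(F)+\eta,$$
and $H+K\in\mathcal R_{r+\nu}$.

(b) By (3), one of $M^{-1},U^{-1}$ is proper, and the other is proper after division by $1-s$. Lemma 1(b) shows that
$$\mathcal S=\Big\{P_+\Big(\frac{M^{-1}ZU^{-1}}{1-s}\Big):Z\in\mathcal H_2^-\Big\}$$
is a finite-dimensional space contained in $\mathcal R_\nu$. On its orthogonal complement in $\mathcal H_2$, the operator $\Lambda$ vanishes, and by (4) so does $\mathfrak L$.

Let $K$ be the orthogonal projection of $F-F_r$ onto $\mathcal S$. Then $\delta_re_r(F)\le\kappa\|K\|$, and
$$e_{r+\nu}(F)^2\le\|F-F_r-K\|^2=e_r(F)^2-\|K\|^2.$$
Combine these with Theorem 7(a), and sum the telescoping series. $\square$

For relaxation systems, the relative excess decays geometrically, uniformly in the system.

**Corollary 10.** Let $m=p=1$, assume (3), and fix $0<\alpha<\beta$. There are $c_2>0$ and $\rho<1$, depending only on the weights and on $\alpha,\beta$, with the following property. If $G(s)=\int d\mu(t)/(s+t)$ for a finite positive measure $\mu$ on $[\alpha,\beta]$ with more than $r$ points in its support, then
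$$\|G-G_r\|_w\le(1+c_2\rho^{4r})\,e_r^w(G).$$

*Proof.* By Lemma 1(a), $F(s)=\int M(t)U(t)\,d\mu(t)/(s+t)$, and $MU$ has constant sign on $(0,\infty)$. The approximant $F_r$ has order exactly $r$. Otherwise, optimality against the perturbations $\varepsilon/(s+x)$ would give $F(x)=F_r(x)$ for all $x>0$.

Let $q$ be the denominator of $F_r$, so that $\Theta_L=\Theta_R=\Theta=\pm q(-s)/q(s)$. We locate its zeros by a classical argument [20]. For $\deg\pi<r$, the function $\Theta\pi/q$ is orthogonal both to $F_r$ and to $F-F_r\in\Theta^2\mathcal H_2$. Hence
$$\int q(-t)\,\pi(t)\,\frac{M(t)U(t)}{q(t)^2}\,d\mu(t)=0.$$
Thus $q(-t)$ is an orthogonal polynomial for a measure of constant sign, and its $r$ zeros lie in $[\alpha,\beta]$.

Let $\Omega$ be a nonempty compact subset of the open right half-plane whose interior contains all zeros of $M^\sim U^\sim$ in that half-plane. Put
$$\rho=\max_{s\in\Omega,\ t\in[\alpha,\beta]}\Big|\frac{s-t}{s+t}\Big|<1.$$
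For $X\in\mathcal H_2$, the function $\Lambda X$ is a sum of principal parts at those zeros. So (4) and Cauchy's estimates give $\|\mathfrak LX\|\le c_3\max_\Omega|X|$.

Take $X=F-F_r=\Theta^2h$, where $\|h\|=\|X\|$. On $\Omega$,
$$|X(s)|\le\rho^{2r}\|X\|/\sqrt{2\operatorname{Re}s}.$$
Therefore $\delta_r\le c_4\rho^{2r}$, with $c_3,c_4$ independent of $\mu$ and $r$. Theorem 7(a) completes the proof. $\square$

For $G=C(sI-A)^{-1}B$, the construction takes the following form.

> **Algorithm (transform, interpolate, lift).**
>
> 1. Compute realizations $(A_U,B_U,C_U,D_U)$ and $(A_M,B_M,C_M,D_M)$ of $U$ and $M$.
> 2. Solve $AZ_U+Z_UA_U^T+BB_U^T=0$ and $A_M^TZ_M+Z_MA+C_M^TC=0$. Put $\tilde B=BD_U^T+Z_UC_U^T$ and $\tilde C=D_M^TC+B_M^TZ_M$.
> 3. Apply an unweighted $\mathcal H_2$ method to $F=\tilde C(sI-A)^{-1}\tilde B$, obtaining a stable model $F_r$.
> 4. Invert the linear maps of Lemma 2 on the reduced realization. For simple poles and residues $\tilde{\mathbf c}_k\tilde{\mathbf b}_k^T$, this gives $\mathbf c_k=M(-\lambda_k)^{-T}\tilde{\mathbf c}_k$ and $\mathbf b_k=U(-\lambda_k)^{-1}\tilde{\mathbf b}_k$.
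> 5. Choose $D_r\in\mathcal D$ by weighted linear least squares.

*Computational complexity.* Step 2 is performed once and needs at most $\nu$ shifted solves of dimension $n$. Step 3 uses the original matrix $A$, so its sparsity is kept and the weights do not enter the iteration. If Step 3 returns an error of $\gamma e_r(F)$, then (5) and (6) give
$$\|G-G_r\|_w\le\gamma\sqrt{1+\delta(F_r)^2}\;e_r^w(G).$$

## 5. Examples

The following scalar examples, with $V=1$ and $a,b>0$, can be worked out in closed form.

*Lead or lag filter.* Let $W=(s+a)/(s+b)$ with $a\neq b$. For $X=\mathfrak T[E]$, partial fractions give $X(a)=E(b)$ and $\mathfrak LX=(a-b)X(a)/(b-s)$. The weighted problem is therefore to minimize
$$\|F-F_r\|^2+\frac{(a-b)^2}{2b}\,|F(a)-F_r(a)|^2.$$
Here $\kappa=|a-b|/(2\sqrt{ab})$ can be arbitrarily large, but $\kappa_e=0$. A Hermite interpolant with poles $\lambda_k$ satisfies
$$\delta(F_r)\le\kappa\prod_k\Big|\frac{a+\lambda_k}{a-\lambda_k}\Big|^2.$$

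*First-order low-pass filter.* Let $W=1/(s+b)$. Then $\mathcal D=\mathbb R$, and $P_-(EW^\sim)=E(b)/(b-s)$ is cancelled by the feedthrough. So $\mathfrak L=0$, and the lift of a best unweighted approximant is a global weighted minimizer at every order.

*Filters violating (3).* For $W=1/(s+b)^2$, or for a rational band-pass filter with a zero at the origin, $\mathfrak L$ is unbounded. By Theorem 8, the ratio $e_r^w(G)/e_r(F)$ is then unbounded for generic $G$. The interlacing in Theorem 9(a) still holds.

## 6. Conclusions

When $\mathfrak L$ is bounded, the weighted optimality conditions amount to ordinary Hermite interpolation of a transformed system plus a correction. When $\mathfrak L$ is compact, the correction is asymptotically negligible for every irrational system in $\mathcal H_2$, and optimal unweighted interpolation attains the weighted optimum up to a factor tending to one. Compactness is exactly the condition under which the two optimal errors are asymptotically equal for all such systems. For rational weights violating (3), we have obtained interlacing, and we leave open whether a different interpolatory construction is asymptotically optimal at the same order.
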